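# From Nearest Neighbors to b-Matching: Flow Limit and Cutoff for Loopy Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

On geometric data, max-product belief propagation (BP) for bipartite b-matching starts at the $b$-nearest-neighbor graph and ends at the optimal b-matching. We determine the route it takes and the time it needs. For two samples of size $n$ from smooth positive densities on the $d$-dimensional torus, $d\ge2$, with squared distance as cost, the messages converge to the solution of a parabolic Monge–Ampère equation whenever $\log n\ll b\ll n$. If the densities differ and $n^{4/(d+4)}\log^3n\le b\le n/\log^dn$, recovery of the optimal edges has a cutoff. The fraction of correct edges passes from 0 to 1 at a round of order $(n/b)^{2/d}\log(n/b)$, within a window of order $(n/b)^{2/d}$, and stays near 1 forever after. We identify the leading constant and the shape of the transition.

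## 1 INTRODUCTION

Belief propagation solves few problems exactly on loopy graphs, and bipartite b-matching is one of them. Huang and Jebara [11] proved this and reduced the messages to scalars. They also proposed b-matching as a replacement for nearest neighbors when training and test data have different distributions, and they remarked that BP can be stopped early.

The algorithm and the application are closely linked. With uniform initial messages, the first estimate of BP is exactly the $b$-nearest-neighbor graph. A run of BP is therefore a path from one of the two classifiers compared in [11] to the other. We ask what lies on this path, and when the optimal edges appear on it.

The neighborhoods turn out to drift along a deterministic flow that converges to the optimal transport map. Each one is approximately a small ellipsoid. It contains no correct partner until it meets its counterpart in the optimal b-matching, and this happens at almost the same time for almost all nodes. Thus BP has a long phase in which its edges are geometrically almost right and combinatorially almost all wrong.

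Section 2 reviews earlier work. Section 3 defines the model and the flow. Section 4 proves that BP follows the flow, and Section 5 proves the cutoff. Section 6 states what remains open.

## 2 BELIEF PROPAGATION AND TRANSPORT

When the optimum is unique, BP finds it in $O(nW/\Delta)$ rounds, where $W$ bounds the weights and $\Delta$ is the gap to the second best solution [5, 11, 4]. Holldack [10] showed that in the worst case even a good approximation can take a large part of the convergence time. Brunsch et al. [7] gave a smoothed analysis with independently perturbed weights. For i.i.d. weights and $b=1$, Salez and Shah [15] proved that a bounded number of rounds recovers all but an arbitrarily small fraction of the optimum. These results do not determine the number of rounds on geometric data, where the weights are strongly dependent.

The closest work concerns a different algorithm. Berman [6] showed that Sinkhorn's iteration converges to a parabolic Monge–Ampère equation; see [18] for continuum limits of dual ascent. Our Theorem 1 is a counterpart for max-product on random samples, with a different equation. It uses the familiar principle that a monotone, consistent scheme converges [3, 6].

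Berman's error in the potentials is at least of the order of the regularization parameter. In our problem, an error of the corresponding size could change a constant fraction of the edges. Theorem 2 requires finer control, both of BP and of the random optimum. To our knowledge it is the first sharp iteration count for max-product on geometric matching problems.

We also borrow a test function from Picard and Zhang [14], the Dirichlet quotient method [1, 9], canonical paths [12], and Stampacchia's level set method. Complementary slackness was used to analyze BP in [4].

## 3 THE GEOMETRIC b-MATCHING MODEL

Fix $d\ge2$ and smooth positive probability densities $f,g$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Draw $X_1,\dots,X_n$ from $f$ and $Y_1,\dots,Y_n$ from $g$, all independently. Put $c(x,y)=\frac12\operatorname{dist}(x,y)^2$ and $c_{ij}=c(X_i,Y_j)$. Let $M$ be a maximum weight b-matching for the weights $A_{ij}=-c_{ij}$, and let $M(i)$ be the set of indices of the $b$ partners of $X_i$.

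Throughout, $b/\log n\to\infty$, $b/n\to0$, and $n$ is large. With $\omega_d$ the volume of the unit ball, set
$$\varepsilon=\Big(\frac b{\omega_dn}\Big)^{1/d},\quad \eta=\varepsilon^2,\quad \zeta=\sqrt{\frac{\log n}b},\quad \delta=\eta^2+\zeta,\quad \tau_t=\frac{t\eta}2 .$$
Here $\varepsilon$ is the scale of a neighborhood and $\tau_t$ is the rescaled time of round $t$.

Constants $C$ do not depend on $n$, $b$ or $t$, and may change between occurrences. We write $g(B)$ for $\int_Bg$, and "w.h.p." for "with probability tending to 1". By Chernoff's bound, a binomial count with mean $m$ is within $C(\sqrt{m\log n}+\log n)$ of $m$ except with probability $n^{-10}$. We apply this to $O(n^4)$ counts at once, each after conditioning on at most two sample points.

### 3.1 THE MAX-PRODUCT ALGORITHM

Write $\max^{(b)}$ and $\min^{(b)}$ for the $b$th largest and $b$th smallest entries of a list. The scalar messages of [11], updated in parallel from $\mu^0=1$, satisfy
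$$\log\mu^{t+1}_{X_i\to Y_j}=A_{ij}-\max{}^{(b)}_{k\ne j}\big(A_{ik}+\log\mu^t_{Y_k\to X_i}\big),$$
and symmetrically in the other direction. Substituting $\log\mu_{X_i\to Y_j}=-c_{ij}-2p_{i\to j}$ and $\log\mu_{Y_j\to X_i}=-c_{ij}-2q_{j\to i}$ gives
$$p^{t+1}_{i\to j}=-\min{}^{(b)}_{k\ne j}\,(c_{ik}+q^t_{k\to i}),\qquad q^{t+1}_{j\to i}=-\min{}^{(b)}_{k\ne i}\,(c_{kj}+p^t_{k\to j}),\tag{1}$$
with $p^0_{i\to j}=q^0_{j\to i}=-c_{ij}/2$.

The estimate $N_t(i)$ of node $X_i$ consists of the $b$ indices $k$ with the smallest *scores* $c_{ik}+q^t_{k\to i}$, with ties broken arbitrarily. In particular, $N_0(i)$ is the set of $b$ nearest neighbors.

### 3.2 THE LIMITING FLOW

For a smooth periodic function $u$, write
$$T(x)=x+\nabla u(x),\qquad H=I+D^2u,\qquad J=\det H,\qquad u^*(y)=-\min_x\,[c(x,y)+u(x)].$$
A family of functions is *tame* if it is bounded in every $C^k$ and $H\ge I/C$ throughout. Since $\frac12|\cdot|^2+u^*$ is the Legendre transform of $\frac12|\cdot|^2+u$, the conjugates of a tame family are tame and $u^{**}=u$. Moreover, $T$ is a diffeomorphism of $\mathbb T^d$ with inverse $y+\nabla u^*(y)$, and $I+D^2u^*(T)=H^{-1}$.

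The flow starts from $u(0,\cdot)=0$ and solves
$$\partial_\tau u=F[u]:=\tfrac12f^{-2/d}J^{1/d}-\tfrac12g(T)^{-2/d}J^{-1/d}=\big(f\,g(T)\big)^{-1/d}\sinh\Big(\frac1d\log\frac{J\,g(T)}f\Big).\tag{2}$$
The ratio $Jg(T)/f$ is the number of points $Y$ directed to a small region, per point $X$ in that region. So the flow raises the price $u$ of hubs and lowers the price of underused points. We write $T_\tau$ for the map at time $\tau$, and $L_\tau$ for the linearization of $F$ at $u(\tau)$.

Lemma 1.1 shows that $u(\tau)$ has a limit $u_\infty$ with $J_\infty g(T_\infty)=f$. Thus $T_\infty$ is the optimal transport map from $f$ to $g$ [8]. Put $\rho=(f\,g(T_\infty))^{-1/d}$. The linearization at the limit is
$$Lw=\frac\rho d\Big(\operatorname{tr}(H_\infty^{-1}D^2w)+(\nabla\log g)(T_\infty)\cdot\nabla w\Big)=\frac{\rho}{d\,f}\operatorname{div}\big(fH_\infty^{-1}\nabla w\big).\tag{3}$$
The second form holds because the cofactor matrix $J_\infty H_\infty^{-1}$ is divergence free. Hence $-L$ is self-adjoint and nonnegative on $L^2((f/\rho)\,dx)$. Its spectrum is discrete and its kernel consists of the constants.

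## 4 PROOF OF CONVERGENCE TO THE FLOW

**Theorem 1.** *Fix $\bar\tau<\infty$. W.h.p., for all $t\ge1$ with $\tau_t\le\bar\tau$ and all $i,j$,*
$$|p^t_{i\to j}-u(\tau_t,X_i)|+|q^t_{j\to i}-u^*(\tau_t,Y_j)|\le C(\eta+\zeta),$$
*and every $j\in N_t(i)$ satisfies $\operatorname{dist}(Y_j,T_{\tau_t}(X_i))\le C\sqrt{\eta+\zeta}$. Here $C$ may depend on $\bar\tau$.*

In classification terms, BP stopped at round $t$ labels a test point $x$ by polling training points near $T_{\tau_t}(x)$.

We first solve the flow. We then replace the order statistics in (1) by population quantiles, and show that two quantile steps advance the flow by time $\eta$. Adding a correction term makes the error per step $O(\eta^3)$. Finally, sampling errors accumulate at most linearly, because order statistics are nonexpansive.

*Proof.* We begin with the flow.

**Lemma 1.1.** *Equation (2) has a smooth solution for all $\tau\ge0$. The functions $u(\tau)$ are tame, all space-time derivatives are bounded, and $u(\tau)$ converges exponentially in every $C^k$ to a function $u_\infty$ with $F[u_\infty]=0$. Every solution of $z_\tau=L_\tau z$ satisfies*
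$$\operatorname{osc}z(\tau+s)\le Ce^{-s/C}\operatorname{osc}z(\tau)\qquad(s\ge0).\tag{4}$$

*Proof.* Write $F=\Gamma(\ell,x,T)$, where $\ell=\log J$ and
$$\Gamma(\ell,x,y)=\tfrac12f(x)^{-2/d}e^{\ell/d}-\tfrac12g(y)^{-2/d}e^{-\ell/d}.$$
Then $L_\tau=\Gamma_\ell H^{ij}\partial_{ij}+\Gamma_y\cdot\nabla$, where $(H^{ij})=H^{-1}$. The equation is parabolic while $H>0$, so a solution exists for a short time. We need bounds that are independent of time.

Let $\mathcal P=L_\tau-\partial_\tau$. Since $\mathcal Pu_\tau=0$, the maximum principle bounds $|u_\tau|$. This bounds $|\ell|$, because $\Gamma\to\pm\infty$ as $\ell\to\pm\infty$. Thus $\Gamma_\ell\ge1/C$, and the derivatives of $\Gamma$ are bounded along the solution. Periodicity and $H>0$ bound $|\nabla u|$.

To bound $H$ we follow [14] in adding $u_\tau^2$ to the test function. Maximize
$$\log(\xi\cdot H\xi)+B\,(u_\tau^2+|\nabla u|^2)$$
over unit vectors $\xi$, points $x$, and a compact time interval starting at 0. Suppose the maximum occurs at a positive time. Rotate coordinates so that $H$ is diagonal there and $\xi=e_1$. We may assume $H_{11}\ge2$.

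Differentiating (2) once and twice along $e_1$ gives
$$\ell_1^2\le C(u_{\tau1}^2+H_{11}^2),\qquad \mathcal PH_{11}\ge\Gamma_\ell\sum_{i,j}\frac{u_{1ij}^2}{H_{ii}H_{jj}}-C(\ell_1^2+H_{11}^2).$$
The terms with $j=1$ cancel the negative term in
$$\mathcal P\log H_{11}=\frac{\mathcal PH_{11}}{H_{11}}-\Gamma_\ell\sum_i\frac{u_{11i}^2}{H_{ii}H_{11}^2}.$$
Using also $\mathcal Pu_\tau=0$ and $|\mathcal Pu_k|\le C$, we obtain
$$\mathcal P\log H_{11}\ge-C\Big(\frac{u_{\tau1}^2}{H_{11}}+H_{11}\Big),\qquad \mathcal P(u_\tau^2+|\nabla u|^2)\ge\frac1C\Big(\frac{u_{\tau1}^2}{H_{11}}+H_{11}\Big)-C.$$
At the maximum, $\mathcal P$ of the test function is nonpositive. For a large constant $B$ this forces $H_{11}\le C$. Hence $H\le CI$ everywhere, and $|\ell|\le C$ gives $H\ge I/C$.

The equation is now uniformly parabolic. It is concave in $D^2u$, since both $J^{1/d}$ and $-J^{-1/d}$ are concave. The bounds on $u_\tau$ and $D^2u$ make $\nabla u$ Hölder continuous in $(\tau,x)$. The Evans–Krylov theorem gives interior $C^{2,\alpha}$ bounds for concave, uniformly parabolic equations with Hölder dependence on $(\tau,x)$ [17]. Schauder estimates [13] then bound all derivatives, so the solution is global.

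The parabolic Harnack inequality [13], applied on unit time intervals, gives (4). Since $\int Jg(T)=1=\int f$, the function $u_\tau$ vanishes somewhere at each time. So (4) gives $|u_\tau|\le Ce^{-\tau/C}$, and interpolation extends this decay to every $C^k$. □

For $h\in\{f,g\}$, define the *quantile transform* $K_h\psi$ by
$$h\big(\{y:\ c(x,y)+\psi(y)+K_h\psi(x)\le0\}\big)=\omega_d\eta^{d/2}=b/n .$$
It is nonexpansive in the supremum norm, and $K_h(\psi+a)=K_h\psi-a$ for constants $a$.

**Lemma 1.2.** *Let $\psi$ range over a tame family. Put $y_x=x+\nabla\psi^*(x)$ and $\Sigma=I+D^2\psi(y_x)$. The following hold uniformly for small $\eta$.*

*(a) $K_h\psi=\psi^*-\eta R$, where $R$ is smooth in $(\eta,x)$ up to $\eta=0$, with bounded derivatives, and*
$$R(0,x)=\tfrac12(\det\Sigma)^{1/d}h(y_x)^{-2/d}.$$
*If $\psi$ depends smoothly on parameters with bounded derivatives, so does $R$.*

*(b) The function $\theta\mapsto\frac nb\,h(\{y:c(x,y)+\psi(y)+K_h\psi(x)\le\theta\eta\})$ has derivative between $1/C$ and $C$ for $|\theta|\le1/C$.*

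*(c) At $y=y_x+\varepsilon\xi$, in $C^1$ on bounded sets of $\xi$,*
$$\eta^{-1}\big(c(x,y)+\psi(y)+K_h\psi(x)\big)=\tfrac12\xi\cdot\Sigma\xi-R(0,x)+O(\varepsilon).$$

*Proof.* Lift to $\mathbb R^d$ and put
$$\Psi(z)=\tfrac12|x-y_x-z|^2+\psi(y_x+z)+\psi^*(x).$$
This function is uniformly convex, with minimum $\Psi(0)=0$ and Hessian $\Sigma$ there. Its small sublevel sets project bijectively onto the corresponding sublevel sets on the torus. The set $\{\Psi\le s^2/2\}$ has mass $s^dW(s)$, where
$$W(s)=\int_{\{z:\ \Psi(sz)/s^2\le1/2\}}h(y_x+sz)\,dz .$$

By Taylor's formula, $\Psi(sz)/s^2$ extends smoothly across $s=0$. The implicit function theorem in polar coordinates shows that $W$ is smooth, with $W(0)=\omega_dh(y_x)(\det\Sigma)^{-1/2}$. The substitution $z\mapsto-z$ shows that $W$ is even. It is therefore a smooth function of $s^2$, with bounds obtained by iterating $W'(s)/s=\int_0^1W''(as)\,da$.

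Now solve $s^2(W/\omega_d)^{2/d}=\eta$ for $s^2$ by the implicit function theorem, and write the solution as $2\eta R$. This proves (a). Differentiating $s^dW$ with respect to $s^2$ proves (b), and Taylor's formula for $\Psi$ proves (c). □

Let $S=K_gK_f$. By (a), $K_f\psi=\psi^*-\eta R_1$. Differentiating the minimum that defines the conjugate gives
$$(\psi^*-\eta R_1)^*=\psi+\eta R_1(0,T)+O(\eta^2),$$
where $T$ and $J$ are those of $\psi$, and $R_1(0,T)=\frac12J^{1/d}f^{-2/d}$. The transform $K_g$ subtracts a further $\frac\eta2J^{-1/d}g(T)^{-2/d}+O(\eta^2)$. So the first Taylor coefficient of $S\psi$ in $\eta$ is $F[\psi]$.

Call the second coefficient $G[\psi]$. It is obtained by implicit differentiation at the minimizers, so $G[\psi](x)$ is a smooth function of $x$ and finitely many derivatives of $\psi$ at $x$. For $\chi$ bounded in every $C^k$, Taylor's formula gives
$$S(\psi+\eta\chi)=\psi+\eta\chi+\eta F[\psi]+\eta^2\big(DF[\psi]\chi+G[\psi]\big)+O(\eta^3).\tag{5}$$

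**Lemma 1.3.** *There are deterministic functions $U,V$ and $P_t,Q_t$ $(t\ge1)$ with the following properties.*

*(a) $V=K_fU$ and $K_gV=U+O(\eta^3)$.*

*(b) $P_1=\frac12K_g0$, $Q_1=\frac12K_f0$, $Q_{t+1}=K_fP_t$, and $P_{t+1}=K_gQ_t+O(\eta^3)$.*

*(c) In every $C^k$, the functions $U,V,P_t,Q_t$ are within $O(\eta)$ of $u_\infty,u_\infty^*,u(\tau_t),u^*(\tau_t)$, respectively.*

*(d) $\operatorname{osc}(Q_t-V)\le\operatorname{osc}(u(\tau_t)-u_\infty)+C\eta e^{-\tau_t/C}$.*

*Proof.* By (3), there are a smooth function $v_\infty$ and a constant $a$ with $Lv_\infty+G[u_\infty]=a$. Put $U=u_\infty+\eta v_\infty$ and $V=K_fU$. By (5), $K_gV=U+a\eta^2+O(\eta^3)$.

Consider the set $\{(x,y):c(x,y)+U(x)+V(y)\le0\}$. Each section with $y$ fixed has $f$-mass exactly $b/n$. If $a\ne0$, then for small $\eta$ the sections with $x$ fixed would all have $g$-mass strictly above $b/n$, or all strictly below it. This contradicts Fubini's theorem. So $a=0$, which proves (a).

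Define $P_1,Q_1$ as stated and put $P_2=K_gQ_1$. Both $P_1/\eta$ and $P_2/\eta$ are bounded in every $C^k$. For $e\in\{1,2\}$, solve
$$\partial_\tau v^e=L_\tau v^e+G[u]-\tfrac12u_{\tau\tau},\qquad v^e(0)=P_e/\eta .$$
The difference $v^e-v_\infty$ solves the same linear equation with a source that decays exponentially. It is bounded by the maximum principle, and its derivatives are bounded by Schauder estimates. Its oscillation decays exponentially by (4) and Duhamel's formula.

Set $P_{e+2k}=u(k\eta)+\eta v^e(k\eta)$ for $k\ge0$, and $Q_{t+1}=K_fP_t$. Comparing (5) with the Taylor expansion in time gives $SP_t=P_{t+2}+O(\eta^3)$, which proves (b). Part (c) follows from Lemma 1.2(a). Part (d) follows from the decay of $u_\tau$ and $\operatorname{osc}(v^e-v_\infty)$, because $K_f$ does not increase the oscillation of a difference. □

Define $r_t(x,y)=c(x,y)+Q_t(y)+K_gQ_t(x)$.

**Lemma 1.4.** *W.h.p., for $1\le t\le n^2$ and all $i,j$,*
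$$|p^t_{i\to j}-P_t(X_i)|+|q^t_{j\to i}-Q_t(Y_j)|\le C\tau_t\delta,$$
$$\{k:r_t(X_i,Y_k)<-C\tau_t\delta\}\subseteq N_t(i)\subseteq\{k:r_t(X_i,Y_k)\le C\tau_t\delta\}.\tag{6}$$

*Proof.* Let $\psi$ be $0$ or one of the $Q_t$, and condition on $X_i$. Count the indices $k$ for which $c_{ik}+\psi(Y_k)+K_g\psi(X_i)$ is at most $B\eta\zeta$, and those for which it is at most $-B\eta\zeta$. By Lemma 1.2(b), the means are at least $b(1+B\zeta/C)$ and at most $b(1-B\zeta/C)$. For a large constant $B$, Chernoff's bound makes the first count larger than $b$ and the second smaller than $b$.

So the $b$th and $(b+1)$st smallest values of $c_{ik}+\psi(Y_k)$ are both within $B\eta\zeta$ of $-K_g\psi(X_i)$. After deleting any one index, the $b$th smallest value is one of these two. The symmetric statement holds at each $Y_j$.

The case $\psi=0$ bounds the error in round 1 by $C\eta\zeta$. Order statistics are nonexpansive in the supremum norm. By (1) and Lemma 1.3(b), each further round therefore adds at most $C(\eta\zeta+\eta^3)=C\eta\delta$ to the largest error. This proves the first claim. It also places the $b$th smallest score at $X_i$ within $C\tau_t\delta$ of $-K_gQ_t(X_i)$, which gives (6). □

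Lemmas 1.3(c) and 1.4 give the first assertion of Theorem 1. Uniform convexity gives
$$r_t(x,y)\ge\operatorname{dist}(y,T_{\tau_t}(x))^2/C-C\eta,\tag{7}$$
and the second assertion follows from (6). □

## 5 PROOF OF CUTOFF

In this section we assume
$$f\ne g,\qquad n^{4/(d+4)}\log^3n\le b\le n/\log^dn.\tag{8}$$
We use the bounds on $b$ only through their consequence $\delta\log n=o(\eta)$. Let $\Theta(a)$ be the fraction of a unit ball in $\mathbb R^d$ that is covered by a second unit ball whose center is at distance $a$.

**Theorem 2.** *Assume (8). There are an eigenvalue $\lambda>0$ of $-L$ and a corresponding eigenfunction $\varphi$, depending only on $f$ and $g$, with the following properties. Put*
$$\tau_*=\frac1\lambda\log\frac1\varepsilon,\qquad D=\Big(\frac{\nabla\varphi\cdot H_\infty^{-1}\nabla\varphi}{\rho}\Big)^{1/2}.$$
*Then $D>0$ almost everywhere, and w.h.p. the following hold.*

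*(a) In every round with $\tau_t\le\tau_*-C$, at least $n/C$ nodes $X_i$ have $N_t(i)\cap M(i)=\emptyset$. If $t=t(n)$ satisfies $\tau_t\to\infty$ and $\tau_t-\tau_*\to-\infty$, this holds for all but $o(n)$ of them.*

*(b) For any fixed $s_0\in\mathbb R$, uniformly over all $i$ and all rounds with $\tau_t\ge\tau_*+s_0$,*
$$\frac{|N_t(i)\cap M(i)|}b=\Theta\big(e^{-\lambda(\tau_t-\tau_*)}D(X_i)\big)+o(1).$$

At $\tau_t=\tau_*+s$, the fraction of correct edges thus tends to $\int\Theta(e^{-\lambda s}D)f$, which increases from 0 to 1 as $s$ runs over $\mathbb R$. In rounds, the transition has width of order $(n/b)^{2/d}$ and is located at
$$t_*=\frac2{\lambda d}\Big(\frac{\omega_dn}b\Big)^{2/d}\log\frac{\omega_dn}b .$$
Replacing $\lambda$ by the spectral gap of $-L$ gives an upper bound on $t_*$. Unlike the bounds of [11, 4], this count is sublinear in $n$, decreases as $b$ grows, and does not involve the gap $\Delta$.

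The proof has three ingredients. The flow approaches its limit along a single eigenfunction. The dual variables of the random optimum agree with $(U,V)$ to within $o(\eta)$ at every node. Finally, messages that come this close to the dual variables keep almost all of their correct edges forever.

*Proof.* We first identify $\lambda$ and $\varphi$.

**Lemma 2.1.** *There are $\lambda>0$ and $\varphi\not\equiv0$ with $L\varphi=-\lambda\varphi$ and $e^{\lambda\tau}(u(\tau)-u_\infty)\to\varphi$ in $C^1$. Moreover, $\nabla\varphi\ne0$ almost everywhere, and $\nabla u(\tau)\not\equiv\nabla u_\infty$ for every finite $\tau$.*

*Proof.* Let $z=u_\tau$. Then $z_\tau=L_\tau z$, and $z(0)\not\equiv0$ because $f\ne g$. Work in $L^2(m\,dx)$ with $m=f/\rho$.

We first rule out decay that is faster than exponential. Write $z_\tau=-\mathcal Az+k$, where
$$\mathcal A=-m^{-1}\operatorname{div}(m\Gamma_\ell H^{-1}\nabla\,\cdot\,)$$
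is self-adjoint. By (3) and Lemma 1.1, $|k|\le Ce^{-\tau/C}|\nabla z|$, and the time derivatives of the coefficients of $\mathcal A$ decay exponentially. While $z\not\equiv0$, the quotient $\Lambda=\langle\mathcal Az,z\rangle/\|z\|^2$ satisfies
$$\Lambda'\le\frac{-2\|(\mathcal A-\Lambda)z\|^2+2\langle(\mathcal A-\Lambda)z,k\rangle}{\|z\|^2}+Ce^{-\tau/C}\Lambda\le\frac{\|k\|^2}{2\|z\|^2}+Ce^{-\tau/C}\Lambda\le Ce^{-\tau/C}\Lambda .$$
So $\Lambda$ is bounded and $(\log\|z\|)'\ge-C$. In particular, $z$ never vanishes identically, which proves the last assertion.

Consequently $\lambda=\sup\{a:\|z\|=O(e^{-a\tau})\}$ is finite, and it is positive by Lemma 1.1. By interpolation, every $C^k$ norm of $z$ is $O(e^{-a\tau})$ for each $a<\lambda$. Hence $z_\tau=Lz+O(e^{-\lambda'\tau})$ for some $\lambda'>\lambda$.

Project this equation onto the eigenspaces of $-L$. Integrate forward from 0 for the eigenvalues that are at least $\lambda$, and backward from $\infty$ for the finitely many smaller ones. This gives, in $L^2$,
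$$z=e^{-\lambda\tau}\tilde\varphi+O(e^{-\lambda''\tau}),\qquad \lambda''>\lambda,\qquad L\tilde\varphi=-\lambda\tilde\varphi .$$
The definition of $\lambda$ forces $\tilde\varphi\not\equiv0$. Interpolation gives the same expansion in $C^1$, with a smaller $\lambda''>\lambda$. Integrating in time proves the convergence, with $\varphi=-\tilde\varphi/\lambda$.

Suppose $\{\nabla\varphi=0\}$ has positive measure. At a density point of this set all derivatives of $\varphi$ vanish, and so does $\varphi=-L\varphi/\lambda$. By Aronszajn's theorem [2], a solution of a second-order elliptic equation with smooth coefficients on a connected domain that vanishes to infinite order at a point is zero. This is a contradiction. □

The bipartite b-matching polytope is integral [16]. By linear programming duality there are therefore *dual variables* $\alpha_i,\beta_j$ such that
$$r^*_{ij}:=c_{ij}+\alpha_i+\beta_j$$
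is nonpositive on $M$ and nonnegative off $M$. Replacing $(\alpha,\beta)$ by $(\alpha+a,\beta-a)$ leaves $r^*$ unchanged.

We compare $r^*$ with $r(x,y)=c(x,y)+U(x)+V(y)$, and write $r_{ij}=r(X_i,Y_j)$. By Lemmas 1.2(c) and 1.3, in $C^1$ on bounded sets of $\xi$,
$$\eta^{-1}r(x,T_\infty(x)+\varepsilon\xi)=\tfrac12\big(\xi\cdot H_\infty(x)^{-1}\xi-\rho(x)\big)+O(\varepsilon).\tag{9}$$

**Lemma 2.2.** *Define $w(X_i)=\alpha_i-U(X_i)$ and $w(Y_j)=V(Y_j)-\beta_j$. W.h.p., the oscillation of $w$ over all $2n$ nodes is at most $C\delta\log n$.*

*Proof.* Note that $r^*_{ij}=r_{ij}+w(X_i)-w(Y_j)$. Let $E=\{(i,j):r_{ij}\le0\}$. By Lemmas 1.2(b) and 1.3(a) and Chernoff's bound, every degree in $E$ is within $C_1\delta b$ of $b$.

*Disputed arcs.* Orient the pairs in $E$ from $X$ to $Y$, and all other pairs from $Y$ to $X$. Call an arc *disputed* if its pair lies in exactly one of $M$ and $E$. The signs of $r$ and $r^*$ show that $w$ does not increase along a disputed arc. So no disputed arc enters a set $Z_s=\{w\ge s\}$. At each node, the numbers of outgoing and incoming disputed arcs differ by at most $C_1\delta b$. Summing over $Z_s$ gives
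$$\#\{\text{disputed arcs leaving }Z_s\}\le C_1\delta b\,|Z_s|.\tag{10}$$

*Marginal arcs.* Let $\theta$ be deterministic, with $\delta/\varepsilon\le\theta=o(1)$. Call an arc *marginal* if $|r_{ij}|\le\theta\eta$. We claim that w.h.p. every set $Z$ of at most $n$ nodes satisfies
$$\#\{\text{marginal arcs leaving }Z\}\ge\varepsilon\theta b\,|Z|/C_2,\tag{11}$$
where $C_2$ does not depend on $\theta$.

We have $\theta^2b\ge\varepsilon^{-2}\log n\gg\log n$. Lemma 1.2(b) and Chernoff's bound therefore put all marginal in-degrees and out-degrees between $\theta b/C$ and $C\theta b$.

Divide the torus into $m^d$ cubes, where $m$ is odd and $1/m\sim\kappa\varepsilon$ for a small constant $\kappa$. Each cube contains between $b/C$ and $Cb$ of the points $X_i$. *Link* two of these points if their cubes differ by two steps along one coordinate axis. Since $m$ is odd, this adjacency makes the cubes a copy of the discrete torus $\mathbb Z_m^d$.

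Route each ordered pair of points $X_i,X_{i'}$ along links by correcting one coordinate at a time, choosing a uniformly random point in each intermediate cube. For two points in the same cube, step out and back. Each adjacency of cubes serves at most $Cm^{d+1}$ pairs of cubes, and each such pair places an expected load of at most $C$ on a given link. A set $A$ of points $X_i$ is therefore left by at least
$$\frac{|A|(n-|A|)}{Cm^{d+1}}\ge\frac{\varepsilon b}C\min(|A|,n-|A|)\tag{12}$$
links.

Next let $X_i,X_{i'}$ be linked. By (9), the rescaled zero sets of $r(X_i,\cdot)$ and $r(X_{i'},\cdot)$ approach two translates of one ellipsoidal surface. Their offset is of order $\kappa$. Since $d\ge2$ and $\kappa$ is small, these surfaces meet, with uniform transversality.

Near a common zero, the rescaled map $\xi\mapsto\eta^{-1}(r(X_i,\cdot),r(X_{i'},\cdot))$ is thus a submersion with uniform bounds. The preimage of $[-\theta,0]\times(0,\theta]$ has volume at least $\theta^2/C$. By Chernoff's bound there are at least $\theta^2b/C$ marginal paths $X_i\to Y_j\to X_{i'}$.

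Now split $Z$ into its $X$-part $A$ and its $Y$-part $A'$, and let $C_3$ be a large constant. If one part has at most $|Z|/C_3$ nodes, the degree bounds show that at least $\theta b|Z|/C$ marginal arcs from the other part leave $Z$.

Otherwise both $|A|$ and $n-|A|\ge|A'|$ exceed $|Z|/C_3$. By (12), at least $\varepsilon\theta^2b^2|Z|/C$ marginal paths of length two start in $A$ and end outside $Z$. Each contains an arc leaving $Z$, and each arc lies on at most $C\theta b$ such paths. This proves (11).

*Growth of level sets.* Take $C_1,C_2\ge1$ and $\theta=2C_1C_2\delta/\varepsilon$, which tends to 0. If $|Z_s|\le n$, then (10) and (11) show that at least $\varepsilon\theta b|Z_s|/(2C_2)$ undisputed marginal arcs leave $Z_s$.

A marginal arc along which $w$ drops by more than $\theta\eta$ is disputed, by the sign of $r^*$. So these undisputed arcs end in $Z_{s-\theta\eta}\setminus Z_s$. The bound on in-degrees gives
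$$|Z_{s-\theta\eta}|\ge(1+\varepsilon/C)\,|Z_s|.$$
Start from $s=\max w$. After at most $C\varepsilon^{-1}\log n$ steps the level set has more than $n$ nodes. Since $\theta\eta/\varepsilon\le C\delta$, more than $n$ nodes have $w\ge\max w-C\delta\log n$.

The same argument with all arcs reversed shows that more than $n$ nodes have $w\le\min w+C\delta\log n$. Some node has both properties, and the lemma follows. □

The error bound in Lemma 1.4 grows with time, so late rounds need a separate argument. It is deterministic.

**Lemma 2.3.** *Suppose $|q^{t_0}_{j\to i}-\beta_j|\le\gamma$ for all $i,j$. Then for $t=t_0,t_0+2,t_0+4,\dots$, the set $N_t(i)$ contains every $j$ with $r^*_{ij}<-2\gamma$.*

*Proof.* Consider the one-sided conditions
$$q^t_{j\to i}\le\beta_j+\gamma\ \text{ on }M,\qquad q^t_{j\to i}\ge\beta_j-\gamma\ \text{ off }M.$$
Under them, the $b$ matched scores at $X_i$ are at most $-\alpha_i+\gamma$, and all other scores are at least $-\alpha_i-\gamma$.

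If $j\in M(i)$, deleting $j$ leaves only $b-1$ matched scores, so (1) gives $p^{t+1}_{i\to j}\le\alpha_i+\gamma$. If $j\notin M(i)$, all $b$ remain, so $p^{t+1}_{i\to j}\ge\alpha_i-\gamma$. The symmetric argument restores the conditions for $q^{t+2}$.

Finally, if $r^*_{ij}<-2\gamma$, then $j$ is matched and its score is less than $-\alpha_i-\gamma$. It beats every unmatched score and is selected. □

We now combine the lemmas. By Lemma 2.2, $r^*_{ij}=r_{ij}+o(\eta)$ uniformly, so
$$\{j:r_{ij}<-o(\eta)\}\subseteq M(i)\subseteq\{j:r_{ij}\le o(\eta)\}.\tag{13}$$
Let $t_1$ be the first round with $\tau_t\ge3\tau_*$. For $t\le t_1+1$ we have $\tau_t\le C\log n$, so the tolerance in (6) is also $o(\eta)$. All these tolerances can be taken deterministic.

*Early rounds.* Let $t\le t_1$. By (6), (7) and (13), the points indexed by $N_t(i)$ lie within $C\varepsilon$ of $T_{\tau_t}(X_i)$, and those indexed by $M(i)$ lie within $C\varepsilon$ of $T_\infty(X_i)$. For $t=0$, use the case $\psi=0$ in the proof of Lemma 1.4. So the two sets are disjoint whenever their centers are more than $C\varepsilon$ apart.

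By Lemma 2.1, the fields $e^{\lambda\tau}\nabla(u(\tau)-u_\infty)$, together with their limit $\nabla\varphi$, form a compact family in $C^0$ that does not contain the zero field. Each is the gradient of a periodic function, so it also vanishes somewhere. By equicontinuity, for every $\tau$ there is a ball of radius $1/C$ on which
$$\operatorname{dist}(T_\tau,T_\infty)\ge e^{-\lambda\tau}/C .$$
W.h.p. every ball of this radius contains at least $n/C$ of the points $X_i$. Since $e^{-\lambda\tau_*}=\varepsilon$, the first claim of (a) follows.

Under the hypotheses of the second claim, $\operatorname{dist}(T_{\tau_t}(x),T_\infty(x))/\varepsilon\to\infty$ wherever $\nabla\varphi(x)\ne0$. This is almost everywhere, which completes (a).

*The transition.* Let $\tau_t\ge\tau_*+s_0$ and $t\le t_1$. By (6), (13), Lemma 1.2(b) and Chernoff's bound,
$$\frac{|N_t(i)\cap M(i)|}b=\frac nb\,g\big(\{r_t(X_i,\cdot)\le0\}\cap\{r(X_i,\cdot)\le0\}\big)+o(1).$$
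Each of the two sets has mass $(1+o(1))b/n$. Rescale by $1/\varepsilon$. By Lemmas 1.2(c) and 1.3(c), both sets are, up to $o(1)$, translates of the ellipsoid
$$\{\xi:\ \xi\cdot H_\infty(X_i)^{-1}\xi\le\rho(X_i)\}.$$
By Lemma 2.1 their centers differ by $e^{-\lambda(\tau_t-\tau_*)}\nabla\varphi(X_i)+o(1)$. Mapping the ellipsoid linearly to the unit ball gives (b) for these rounds.

*Late rounds.* For $t_0\in\{t_1,t_1+1\}$, Lemma 2.1 gives $u(\tau_{t_0})-u_\infty=O(\varepsilon^3)$. Lemmas 1.3(d), 1.4 and 2.2 then show that $q^{t_0}_{j\to i}-\beta_j$ is constant in $i,j$, up to $o(\eta)$. For each of the two values of $t_0$, absorb this constant into the dual variables and apply Lemma 2.3.

It follows that in every round $t\ge t_1$, each $j\in M(i)\setminus N_t(i)$ has $|r_{ij}|=o(\eta)$, with a bound independent of $t$. By Lemma 1.2(b) and Chernoff's bound, there are $o(b)$ such indices at every node. Both sides of (b) are therefore $1-o(1)$. □

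## 6 CONCLUSION

On smooth geometric data, BP moves from nearest neighbors to the optimal b-matching along the flow (2). Any fixed geometric accuracy is reached in $O((n/b)^{2/d})$ rounds. Recovering the edges themselves costs a further logarithmic factor, and they then arrive almost all at once. The location and shape of this transition are determined by one eigenvalue and one eigenfunction of the linearized transport problem.

Several questions remain. We do not know whether the cutoff holds for all $b\gg\log n$. The lower bound on $b$ in (8) comes from adding up sampling errors without using cancellation. For bounded $b$, the order statistics in (1) no longer concentrate, and our method does not apply. Theorem 2 also does not say when the last $o(nb)$ edges are settled. Finally, the torus and the squared distance supply the regularity and convexity that we use. Domains with boundary, and the unsquared distance of the experiments in [11], would need new arguments.
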